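# Exact Inflation Factors for Safe Bayesian Optimization with Linear Models of Co-Regionalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees for multi-task Bayesian optimization with uncertain co-regionalization matrices inflate the nominal posterior standard deviation by a factor that must be valid for every design. This paper determines the smallest such factor. For given squared exponential base kernels in two or more input dimensions, it is a diagonally scaled supremum norm of the ratio of the true and nominal spectral densities. The worst-case error and efficiency loss of the nominal predictor are likewise given exactly by a Lyapunov and a Riccati inequality with diagonal unknowns. The lower bounds come from designs on zero sets, which leave essentially one prescribed function undetermined. The previously known factor can exceed the exact one by an arbitrarily large ratio. In one input dimension, the formula fails.

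**Keywords:** Multi-Task Gaussian Processes, Safe Bayesian Optimization, Misspecified Kriging, Linear Matrix Inequalities

## 1. Introduction

When a controller is tuned on a real plant, experiments are expensive and some parameters must never be tried. Multi-task Bayesian optimization (BO), see Swersky et al. (2013), saves experiments by modeling the plant and its simulators with a joint Gaussian process (GP). Safe BO, see Sui et al. (2015), admits an input only if it is certified by a high-probability bound

$$|f_1(x)-\mu'(x)|\le\bar\beta^{1/2}\sigma'(x).\tag{1}$$

Here $f_1$ is the main task, and $\mu'$ and $\sigma'$ are its posterior mean and standard deviation under a nominal model. Task correlations are hard to estimate, see Hvarfner et al. (2026), so $\bar\beta$ must cover the mismatch between the nominal and the true model.

Building on Capone et al. (2022), such factors were derived by Lübsen et al. (2024) and Lübsen and Eichler (2025, 2026). The last work treats the linear model of co-regionalization (LMC). All of them contain a constant $\gamma$ such that the true posterior standard deviation satisfies $\sigma\le\gamma\sigma'$ wherever the data are collected. They obtain it from a sufficient condition, namely that $\gamma^2$ times the nominal kernel dominates the true one. Classical bounds for misspecified kriging rest on the same comparison, see Cleveland (1971) and Stein (1999). Lübsen et al. (2024) anticipated milder constants when only the main task has to be safe.

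We ask for the converse: *given two models, what is the smallest factor that is valid for all designs?* The difficulty is that a posterior variance tests a kernel only on kriging errors, which are built from point evaluations in a bounded and possibly tiny domain. The necessary and sufficient conditions of Kirchner and Bolin (2022) concern the limit of increasingly rich data and do not answer this question.

We show that for squared exponential base kernels in dimension $d\ge2$ the answer is

$$\gamma_*=\min_{D=\operatorname{diag}(1,d_2,\dots,d_u)}\max\Big\{\|D\|_2,\ \sup_\omega\big\|S'(\omega)^{-1/2}DS(\omega)^{1/2}\big\|_2\Big\},\tag{2}$$

where $S$ and $S'$ are the true and nominal spectral densities. We also determine the worst-case mean squared error and efficiency loss of the nominal predictor, and we show that (2) fails for $d=1$.

Formula (2) parallels the exactness of constant diagonal scalings in robust control, due to Megretski and Treil (1993) and Shamma (1994). We borrow their shift argument for convexity. The new ingredient is a construction of point designs that approach the bound. It is related to the recovery of polynomials from zero crossings, see Curtis and Oppenheim (1987), and to maximal zero sets in Fock spaces, see Zhu (2012). It exploits the non-local behavior of analytic kernels discussed by Karvonen and Oates (2026).

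## 2. Preliminaries

### 2.1 Stationary Multi-Task Gaussian Processes

Let $\mathcal X\subset\mathbb R^d$ be compact with non-empty interior. Under the true model, $(f_1,\dots,f_u)$ is a real centered GP with kernel

$$K(\xi,\xi')=\int e^{\mathrm i\omega^\top(\xi-\xi')}S(\omega)\,d\omega .$$

The nominal model has spectral density $S'$. A *design* is a finite list of inputs in $\mathcal X$ with task labels, where repetitions are allowed. Observations carry independent Gaussian noise whose variance $\sigma_n^2>0$ is the same in both models.

A squared exponential (SE) kernel is a positive multiple of $\exp(-\frac12\|\Delta^{-1}(\xi-\xi')\|_2^2)$, where $\Delta$ is a diagonal matrix of lengthscales.

**Assumption 1.** The densities $S,S'$ are continuous. For each task $t$ there is a finite sum of SE kernels with spectral density $\bar s_t$ such that, with $\bar S=\operatorname{diag}(\bar s_1,\dots,\bar s_u)$ and some $C_0\ge1$,

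$$C_0^{-1}\bar S\preceq S\preceq C_0\bar S,\qquad C_0^{-1}\bar S\preceq S'\preceq C_0\bar S.$$

The main example is a pair of LMCs,

$$S=\sum_{i=1}^Hs_i\Sigma_i,\qquad S'=\sum_{i=1}^Hs_i\Sigma_i',$$

with positive definite $\Sigma_i,\Sigma_i'$ and SE base kernels of spectral densities $s_i$. If all $\Sigma_i'$ agree, the nominal model is an intrinsic co-regionalization model (ICM).

### 2.2 Safety Guarantees

Fix $x\in\mathcal X$ and a design. Let $\mu,\sigma^2$ and $\mu',\sigma'^2$ be the posterior mean and variance of $f_1(x)$ in the two models. The following bound is due to Lübsen and Eichler (2026).

**Lemma 2.** *Let $\mathcal C_\rho$ be a set of tuples $\Sigma=(\Sigma_i)$ containing $\Sigma'$, and let $\gamma^2=\max_{\Sigma\in\mathcal C_\rho}\max_i\|\Sigma_i\Sigma_i'^{-1}\|_2$. Then $\sigma\le\gamma\sigma'$ for every design and every $\Sigma\in\mathcal C_\rho$.*

They combine it with the bounds $|f_1(x)-\mu|\le\beta^{1/2}\sigma$ and $|\mu-\mu'|\le\nu\sigma'$. Up to a discretization term, the triangle inequality then gives (1) with

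$$\bar\beta=(\nu+\gamma\beta^{1/2})^2.\tag{3}$$

Let $e^2$ be the mean squared error of $\mu'$ under the true model, for the fixed design. We study the three constants

$$\gamma_*=\sup\frac{\sigma}{\sigma'},\qquad\eta_*=\sup\frac{e}{\sigma'},\qquad\kappa_*=\sup\frac{e}{\sigma},$$

where the suprema run over all designs. The first is the optimal constant in Lemma 2 for one pair of models. The second measures how far the nominal model can understate its own error. The third is the largest gain from knowing the true model.

## 3. Exact Inflation Factors

### 3.1 Prediction Errors

Let $\mathbb H_t$ be the reproducing kernel Hilbert space (RKHS) of real functions

$$g(\xi)=\int e^{\mathrm i\omega^\top\xi}\hat g(\omega)\,d\omega,\qquad\|g\|^2=\int|\hat g|^2/\bar s_t<\infty .$$

These functions extend to entire functions on $\mathbb C^d$. A functional $a\in\mathbb H_t^*$ acts by $a(g)=\int\overline{\hat a}\,\hat g$ and has squared norm $\int|\hat a|^2\bar s_t$. By analyticity, finite combinations of the evaluations $\delta_\xi$, $\xi\in\mathcal X$, are dense in $\mathbb H_t^*$. In particular, $a(f_t)$ is defined as a mean-square limit.

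An *error vector* $\boldsymbol a=(a_t,a_t^\diamond)_{t=1}^u$ has components $a_t\in\mathbb H_t^*$ and $a_t^\diamond\in\ell^2$. It represents the random variable $\sum_t(a_t(f_t)+a_t^\diamond\cdot\zeta_t)$, where $\zeta_t$ is the standardized noise sequence of task $t$. Define

$$\langle\boldsymbol a,\boldsymbol b\rangle_{S,t}=\int\overline{\hat a_t}\,(S\hat b)_t\,d\omega+a_t^\diamond\cdot b_t^\diamond,\qquad\langle\boldsymbol a,\boldsymbol b\rangle_S=\sum_t\langle\boldsymbol a,\boldsymbol b\rangle_{S,t}.$$

These numbers are real, and the sum is the covariance under $S$. The norms $\|\cdot\|_S$ and $\|\cdot\|_{S'}$ differ by at most the factor $C_0$, so the three suprema are finite. The noise acts like one extra frequency, and we therefore set

$$\Omega=\mathbb R^d\cup\{\diamond\},\qquad S(\diamond)=S'(\diamond)=I.$$

For a given design, let $\boldsymbol a$ and $\boldsymbol b$ represent $f_1(x)-\mu$ and $f_1(x)-\mu'$. Then $\sigma=\|\boldsymbol a\|_S$, $\sigma'=\|\boldsymbol b\|_{S'}$ and $e=\|\boldsymbol b\|_S$. The task-$t$ component of either error is $\mathbb 1_{t=1}f_1(x)$ minus a combination of observations. Under $S'$, the error $\boldsymbol b$ is uncorrelated with every observation. Hence

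$$\langle\boldsymbol a,\boldsymbol b\rangle_{S',t}=\langle\boldsymbol b,\boldsymbol b\rangle_{S',t}=\mathbb 1_{t=1}\,\sigma'^2,\qquad t=1,\dots,u.\tag{4}$$

### 3.2 Designs on Zero Sets

We now show that (4) is the only restriction on point designs that affects the three constants. In this subsection, Assumption 1 holds and $d\ge2$. We fix an open ball $B\subset\mathcal X$. By stationarity, we may assume $0\in B$ and $x\ne0$.

The first lemma says that sampling a small piece of a suitable zero set determines essentially everything except the coefficient of one prescribed function.

**Lemma 3.** *Let $\mathbb H$ be the RKHS of a finite sum of SE kernels. Let $g^0\in\mathbb H$ with $g^0(0)=0$, and let $\varepsilon>0$. There is $g\in\mathbb H$ with*

$$\|g-g^0\|\le\varepsilon,\qquad g(0)=0,\qquad\nabla g(0)\ne0,\qquad g(x)\ne0,$$

*such that $Z=\{\xi\in B:g(\xi)=0\}$ has the following properties.*

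*(i) Every $F\in\mathbb H$ vanishing on $Z$ has the form $F=qg$, where $q$ is entire and $|q(\xi)-q(0)|\le\varepsilon\|F\|$ on $\mathcal X$.*

*(ii) Every finite sum $\lambda=\sum_lc_l\delta_{\xi_l}$ with $\xi_l\in\mathcal X$ and $\lambda(g)=0$ has distance at most $\varepsilon\sum_l|c_lg(\xi_l)|$ from $\operatorname{span}\{\delta_\xi:\xi\in Z\}$ in $\mathbb H^*$.*

*Proof.* Changing signal variances gives an equivalent norm, so we set them to one. Let $\vartheta_{ij}$ be the lengthscale of kernel $i$ in coordinate $j$, and put $\phi_i(z)=\exp(-\frac12\sum_jz_j^2/\vartheta_{ij}^2)$. The functions $(\Delta_i^{-1}z)^\alpha\phi_i(z)/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of the RKHS of kernel $i$, see Steinwart et al. (2006).

That space embeds contractively in $\mathbb H$ and contains all elements with compactly supported spectrum. Hence polynomial multiples of $\phi_1$ are dense in $\mathbb H$. Since evaluation at $0$ is continuous, we may assume $g^0=p\phi_1$ with a polynomial $p$ and $p(0)=0$.

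*Step 1: a small perturbation that dominates on large circles.* Let $\theta_j=\min_i\vartheta_{ij}$, attained at $i=i(j)$. For a large integer $m$, put

$$h_j(z)=\frac{(z_j/\theta_j)^m}{\sqrt{m!}}\,\phi_{i(j)}(z),\qquad g_m=g^0+m^{-1/8}\sum_{j=1}^dh_j .$$

Then $g_m(0)=0$ and $\|g_m-g^0\|\le dm^{-1/8}$. Choose $L$ with $\mathcal X\subset[-L,L]^d$. Let $T_j$ be the set of $z\in\mathbb C^d$ with

$$z_j=\theta_j(v+\mathrm iw),\quad v^2+w^2=m,\qquad z_l\in[-L,L]\ \text{ for }l\ne j,$$

where $v,w$ are real. Below, $c,C>0$ do not depend on $m$ or $F$. On $T_j$, the Cauchy–Schwarz inequality in the Fourier integral gives, for every $F\in\mathbb H$,

$$|F(z)|\le\|F\|\Big(\sum_ie^{2\theta_j^2w^2/\vartheta_{ij}^2}\Big)^{1/2}\le C\|F\|e^{w^2}.\tag{5}$$

Moreover, $|\phi_i(z)|$ equals $\exp\big((\theta_j/\vartheta_{ij})^2(w^2-m/2)\big)$ times a factor in $[c,1]$. By Stirling's formula,

$$|h_j(z)|\ge c\,(m^me^{-m}/m!)^{1/2}e^{w^2}\ge c\,m^{-1/4}e^{w^2}.$$

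On the other hand, $|\phi_i(z)|\le e^{w^2-cm}$ for every $i$. The value $|p(z)|$ grows at most polynomially in $m$, and $(L/\theta_l)^m/\sqrt{m!}$ is bounded. Thus $g^0$ and the $h_l$ with $l\ne j$ are exponentially smaller than $h_j$ on $T_j$. For large $m$ and all $j$,

$$|g_m(z)|\ge c\,m^{-3/8}e^{w^2}\quad\text{on }T_j.\tag{6}$$

*Step 2: an irreducible approximation.* Fix $m$, and approximate $g_m$ by $P\phi_1$ with a real polynomial $P$ and $P(0)=0$. Adding a small linear form ensures $\nabla P(0)\ne0$ and $P(x)\ne0$. Next add a small non-zero multiple of $z_1^M+z_2^{M+1}$ with $M>\deg P$, keeping these properties.

The new $P$ is irreducible over $\mathbb C$. Indeed, give $z_1$ weight $M+1$ and the other variables weight $M$. The part of highest weight is a multiple of $z_1^M+z_2^{M+1}$, which is irreducible because the exponents are coprime. A factorization of $P$ would factorize this part.

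Put $g=P\phi_1$. Convergence in $\mathbb H$ implies uniform convergence on compact subsets of $\mathbb C^d$. We can therefore arrange that $\|g-g_m\|\le m^{-1/8}$ and that $g$ satisfies (6) with $c/2$.

*Step 3: division.* We use two standard facts about an irreducible polynomial $P$, see Griffiths and Harris (1978, Ch. 0) and Shafarevich (1994, Ch. VII). The regular points of $\{P=0\}$ form a connected complex manifold that is dense in this set. An entire function vanishing on $\{P=0\}$ is $P$ times an entire function.

Let $F$ vanish on $Z$. Near $0$, the set $\{P=0\}$ is the graph of a holomorphic function that is real for real arguments. The restriction of $F$ to this graph vanishes for real arguments, hence identically. By the identity theorem and the two facts, $F=qg$ with $q$ entire.

By (5) and (6), $|q|\le Cm^{3/8}\|F\|$ on $T_j$. Cauchy's estimate on the circle of radius $\theta_j\sqrt m\ge2L$ yields

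$$|\partial_jq|\le Cm^{-1/8}\|F\|\quad\text{on }[-L,L]^d .$$

For large $m$, this proves (i). The distance in (ii) is the supremum of $|\lambda(F)|$ over all $F$ in the unit ball that vanish on $Z$. For these, $\lambda(F)=\sum_lc_lg(\xi_l)(q(\xi_l)-q(0))$, so (i) implies (ii). ∎

Using one such zero set per task turns approximate solutions of (4) into designs.

**Lemma 4.** *Consider a bounded sequence of pairs of error vectors $(\boldsymbol a,\boldsymbol b)$ along which, for every $t$,*

$$\langle\boldsymbol a,\boldsymbol b\rangle_{S',t}\to\mathbb 1_{t=1},\qquad\langle\boldsymbol b,\boldsymbol b\rangle_{S',t}\to\mathbb 1_{t=1}.$$

*Then there is a sequence of designs in $B$ and of numbers $c>0$ such that*

$$c\sigma'^2=1+o(1),\qquad ce^2=\|\boldsymbol b\|_S^2+o(1),\qquad c\sigma^2\le\|\boldsymbol a\|_S^2+o(1).$$

*Proof.* See Appendix A. ∎

As a consequence, inequalities that hold for all designs have certificates with diagonal multipliers.

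**Lemma 5.** *Let $c_1\ge0$ and $c_2,c_3\in\mathbb R$, and suppose that $c_1\sigma^2+c_2\sigma'^2\ge c_3e^2$ for all designs in $B$. For every $\varepsilon>0$ there are real diagonal matrices $D,E$ with $2(E_{11}-D_{11})=c_2+\varepsilon$ and*

$$c_3S+(c_1+\varepsilon)^{-1}S'DS^{-1}DS'\preceq ES'+S'E\quad\text{on }\Omega.\tag{7}$$

*The inequality is strict at $\diamond$.*

*Proof.* See Appendix B. ∎

### 3.3 The Exact Constants

**Theorem 6.** *Let Assumption 1 hold and $d\ge2$. For every $x\in\mathcal X$ and $\sigma_n>0$,*

$$\gamma_*^2=\min\{\gamma^2:\ DSD\preceq\gamma^2S'\text{ on }\Omega,\ D_{11}=1\},\tag{8}$$

$$\eta_*^2=\inf\{2E_{11}:\ S\preceq ES'+S'E\text{ on }\Omega\},\tag{9}$$

$$\kappa_*^2=\inf\{\kappa^2:\ S+\kappa^{-2}S'DS^{-1}DS'\preceq ES'+S'E\text{ on }\Omega,\ D_{11}=E_{11}\}.\tag{10}$$

*Here $D,E$ range over real diagonal matrices that do not depend on $\omega$. The constants are unchanged if the designs are confined to an arbitrary open ball $B\subset\mathcal X$.*

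*Proof. Upper bounds.* Fix a design in $\mathcal X$ with errors $\boldsymbol a,\boldsymbol b$ as in (4). Matrix inequalities on $\Omega$ can be integrated over frequencies and summed over noise coordinates.

If $D_{11}=1$, then $D\boldsymbol b$ is the error of a linear predictor. Hence a feasible point of (8) gives $\sigma\le\|D\boldsymbol b\|_S\le\gamma\sigma'$. By (4), a feasible point of (9) gives

$$e^2\le2\langle E\boldsymbol b,\boldsymbol b\rangle_{S'}=2E_{11}\sigma'^2.$$

For (10), completing the square shows that all $a,b\in\mathbb C^u$ satisfy

$$-\kappa^{-2}b^*S'DS^{-1}DS'b\le\kappa^2a^*Sa-2\operatorname{Re}a^*DS'b.$$

Therefore $e^2\le\kappa^2\sigma^2+2\langle E\boldsymbol b-D\boldsymbol a,\boldsymbol b\rangle_{S'}$, and the last term vanishes by (4).

*Lower bounds.* Let $\gamma_*,\eta_*,\kappa_*$ now denote the suprema over designs in $B$.

For (9), apply Lemma 5 with $(c_1,c_2,c_3)=(0,\eta_*^2,1)$. The resulting $E$ is feasible. The first diagonal entry of (7) at $\diamond$ reads

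$$1+D_{11}^2/\varepsilon\le2E_{11}=\eta_*^2+\varepsilon+2D_{11}.$$

As $\varepsilon\to0$, this forces $D_{11}\to0$ and hence $2E_{11}\to\eta_*^2$.

For (10), note that $\sigma'\le C_0\sigma$. Lemma 5 therefore applies with $(\kappa_*^2+C_0^2\varepsilon,-\varepsilon,1)$. It gives a feasible point with $\kappa^2=\kappa_*^2+(C_0^2+1)\varepsilon$.

For (8), exchange the two models and apply Lemma 5 with $(\gamma_*^2,-1,0)$ and $\varepsilon<1$. Put $c=\gamma_*^2+\varepsilon$. After multiplication by $S^{-1}$ on both sides, we obtain

$$DS'^{-1}D\preceq c\,(ES^{-1}+S^{-1}E),\qquad2D_{11}=2E_{11}+1-\varepsilon .$$

Strictness at $\diamond$ gives $E\succ0$. Let $\chi(r)=\sqrt{2E_{11}}\,e^{-rE_{11}}$, so that $\int_0^\infty\chi^2=1$, and define the diagonal matrix $G=\int_0^\infty\chi(r)De^{-rE}dr$. Solving the Lyapunov inequality and applying Cauchy–Schwarz gives

$$cS^{-1}\succeq\int_0^\infty e^{-rE}DS'^{-1}De^{-rE}\,dr\succeq GS'^{-1}G.$$

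This means $\|S'^{-1/2}GS^{1/2}\|_2^2\le c$, or equivalently $GSG\preceq cS'$. Furthermore,

$$G_{11}^2=\frac{(2E_{11}+1-\varepsilon)^2}{8E_{11}}\ge1-\varepsilon .$$

Thus $G/G_{11}$ is feasible in (8) with $\gamma^2=c/(1-\varepsilon)$. Let $\varepsilon\to0$. The minimum is attained because the constraint at $\diamond$ bounds $D$. ∎

Equation (8) is a restatement of (2). The upper bounds use neither analyticity nor $d\ge2$, so they also hold for Matérn base kernels. Other tasks are treated by relabeling.

For $u=1$, the theorem shows that $\sigma\le\sigma'$ holds for all designs only if $S\le S'$. This is a converse to the monotonicity lemma of Capone et al. (2022). Also, (10) becomes the Kantorovich constant $(M+m)^2/(4Mm)$ of Cleveland (1971), where $m$ and $M$ are the infimum and supremum of $S/S'$ on $\Omega$. That constant is therefore sharp even for point observations in a small ball.

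By Schur complements, (8)–(10) are linear matrix inequalities. For fixed unknowns, each is also convex and homogeneous in $(S,S')$. For LMCs, it thus suffices to impose them at $\diamond$ and at the pairs $(\sum_i\pi_i\Sigma_i,\sum_i\pi_i\Sigma_i')$, where $\pi$ runs through the extreme points of the closed convex hull of

$$\Big\{\big(s_1(\omega),\dots,s_H(\omega)\big)\big/\textstyle\sum_is_i(\omega):\ \omega\in\mathbb R^d\Big\}.$$

With two features, each constant is the value of a semidefinite program with three blocks of size at most $2u$. Enlarging the hull to the whole simplex and fixing $D=I$ recovers Lemma 2. If the nominal model is an ICM, (10) is exactly the largest factor by which the true LMC can reduce its mean squared error.

There are two consequences for safe BO. First, (3) remains valid for the main task with $\gamma=\sup_{\Sigma\in\mathcal C_\rho}\gamma_*$, and no smaller constant can be used in Lemma 2. This includes adaptive sampling, since $\sigma$ and $\sigma'$ depend only on the realized design. Second, if the design and the nominal model are fixed in advance, then $f_1(x)-\mu'\sim\mathcal N(0,e^2)$. The smallest design-independent multiplier giving pointwise coverage in (1) is then $\eta_*$ times the Gaussian quantile, and no term $\nu$ is needed.

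## 4. Examples

Write $R(r)$ for the $2\times2$ correlation matrix with off-diagonal entry $r$. The benchmark of Lübsen and Eichler (2026) has two tasks, one correlated SE feature and one uncorrelated SE feature. For this structure, the first two constants are explicit.

**Corollary 7.** *Let $d\ge2$, $\Sigma_1=R(r)$, $\Sigma_1'=R(r')$ and $\Sigma_2=\Sigma_2'=I$, with $r,r'\in(0,1)$. Put $p=\sup_\omega s_1/(s_1+s_2)$, $\varrho=pr$ and $\varrho'=pr'$. If $r\ge r'$, then $\gamma_*=\eta_*=1$. Otherwise,*

$$\gamma_*^2=\frac{1-\varrho^2}{1-\varrho'^2},\qquad\eta_*^2=\frac{1-2\varrho\varrho'+\varrho'^2}{1-\varrho'^2}.$$

*Proof.* By convexity, only the constraints at $(R(\varrho),R(\varrho'))$ and $(I,I)$ matter. The latter gives $\gamma_*,\eta_*\ge1$. Testing the former with $v=(1,-\varrho')^\top$ shows that the displayed fractions are lower bounds.

If $r\ge r'$, take $D=\operatorname{diag}(1,\varrho'/\varrho)$ and $2E=\operatorname{diag}(1,2\varrho/\varrho'-1)$. The differences of the two sides in (8) and (9) are then diagonal and non-negative. If $r<r'$, take

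$$D=\operatorname{diag}(1,\varrho/\varrho'),\qquad2E=I+\frac{2(\varrho'-\varrho)}{\varrho'(1-\varrho'^2)}\operatorname{diag}(\varrho'^2,1).$$

The constraints at $(I,I)$ hold. At $(R(\varrho),R(\varrho'))$, both differences annihilate $v$ and have non-negative trace, so they are positive semidefinite. ∎

For instance, let $p=0.9$, $r=0.85$ and $r'=0.99$. Lemma 2 gives $\gamma^2=15$, whereas $\gamma_*^2\approx2.01$ and $\eta_*^2\approx2.09$. As $r'\to1$, the constant of Lemma 2 diverges while $\gamma_*^2\le1/(1-p^2)$.

In Corollary 7, underestimating the correlation is conservative. With several correlated features, this rule fails.

**Corollary 8.** *Let $d\ge2$, $\Sigma_i=R(r_i)$ and $\Sigma_i'=R(r_i')$ with $|r_i|,|r_i'|<1$, and let the SE base kernels have distinct lengthscale matrices. Then $\sigma\le\sigma'$ for all designs if and only if there is a single $\theta\in[-1,1]$ with $r_i'=\theta r_i$ for all $i$.*

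*Proof.* Put $\gamma=1$ and $D=\operatorname{diag}(1,\theta)$ in (8). The first diagonal entry of $S'-DSD$ vanishes. Feasibility is therefore equivalent to $|\theta|\le1$ and $\sum_i(r_i'-\theta r_i)s_i\equiv0$. The Gaussians $s_i$ are linearly independent. ∎

Hence, lowering only one of two non-zero correlations makes the model overconfident for some design.

Finally, the restriction to $d\ge2$ cannot be removed.

**Proposition 9.** *Let $d=u=1$ and $\mathcal X=[-\frac12,\frac12]$. Let the nominal kernel be $e^{-(\xi-\xi')^2/2}$ and the true kernel be $e^{-(\xi-\xi')^2/2}+e^{-(\xi-\xi')^2/8}$. The right-hand sides of (8) and (9) equal $3$, but $\gamma_*^2\le\eta_*^2\le21/8$.*

*Proof.* See Appendix C. ∎

## 5. Conclusion

For LMCs with squared exponential base kernels in at least two dimensions, we determined the worst case over all designs of the variance ratio, the error ratio and the efficiency loss. The constants are values of convex programs. They do not depend on the test point, the noise level or the size of the sampled region.

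The extremal designs may be very large, and we do not claim that a standard acquisition function produces them. The constants $\eta_*$ and $\kappa_*$ concern designs fixed in advance, so the term $\nu$ is retained under adaptive sampling. The exact constants on the line, for Matérn kernels, and for models with inequivalent RKHSs remain open.

## Appendix A. Proof of Lemma 4

All choices are made separately for each member of the sequence, and $o(1)$ refers to the limit along it.

*Step 1: normalization.* Rotate the noise coordinates of each task so that $b_t^\diamond=(\tau_t,0,\dots)$ with $\tau_t\ge0$. Delete all but the first coordinate of $a_t^\diamond$. This preserves the hypotheses and does not increase $\|\boldsymbol a\|_S$. We now regard both noise parts as scalars.

Let $g_t^0$ have Fourier transform $(S'\hat b)_t$. By Assumption 1, it is bounded in $\mathbb H_t$ along the sequence. Multiplying all $\hat a_t,\hat b_t$ by a common factor $e^{\mathrm i\omega^\top v}$ preserves their inner products and translates $g_t^0$. By the Riemann–Lebesgue lemma, we may thus assume $g_t^0(0)=o(1)$. Then $g_t^0$ is within $o(1)$ of a function that vanishes at $0$.

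Choose finitely supported measures $\tilde a_t,\tilde b_t$ on $\mathcal X$ within $o(1)$ of $a_t,b_t$. Afterwards, apply Lemma 3 with $\varepsilon=o(1)$ so small that its product with the total variations of $\tilde a_t,\tilde b_t$ is also $o(1)$. This yields functions $g_t=g_t^0+o(1)$ with zero sets $Z_t$. By the hypotheses, there is a positive $\varepsilon_0=o(1)$ with

$$|\tilde a_t(g_t)+a_t^\diamond\tau_t-\mathbb 1_{t=1}|\le\varepsilon_0,\qquad|\tilde b_t(g_t)+b_t^\diamond\tau_t-\mathbb 1_{t=1}|\le\varepsilon_0.\tag{11}$$

*Step 2: the design.* Since $g_t(0)=0$ and $\nabla g_t(0)\ne0$, there is $\xi_t\in B$ with $0<g_t(\xi_t)\le\varepsilon_0\sigma_n$. Put $\ell_t=\delta_{\xi_t}/g_t(\xi_t)$. The sum of $N$ observations of task $t$ at $\xi_t$, divided by $\sigma_n\sqrt N$, has the form

$$Y=\tau\,\ell_t(f_t)-\zeta,\qquad\tau=\sqrt N\,g_t(\xi_t)/\sigma_n,\qquad\zeta\sim\mathcal N(0,1).$$

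Consecutive values of $\tau$ differ by at most $\varepsilon_0$. We can therefore take two separate batches $Y_{t,1},Y_{t,2}$ with

$$\tau_{t,1}\in[\tau_t,\tau_t+\varepsilon_0],\qquad\tau_{t,2}\in[\sqrt{\varepsilon_0},\sqrt{\varepsilon_0}+\varepsilon_0].$$

Put $\alpha_{t,1}=a_t^\diamond$, and choose $\alpha_{t,2}$ such that

$$\lambda_t=\tilde a_t+(\alpha_{t,1}\tau_{t,1}+\alpha_{t,2}\tau_{t,2})\,\ell_t-\mathbb 1_{t=1}\,\delta_x/g_1(x)$$

annihilates $g_t$. By (11), $\alpha_{t,2}=O(\sqrt{\varepsilon_0})$.

The last two terms of $\lambda_t$ contribute $O(1)$ to the sum in Lemma 3(ii), and $\sup_{\mathcal X}|g_t|=O(1)$. Hence $\lambda_t$ is within $o(1)$ of a finite combination $\lambda_t^Z$ of evaluations on $Z_t$. Add these points to the design of task $t$. Repeat them so often that a combination $U_t$ of the observations equals $\lambda_t^Z(f_t)$ up to noise of variance $o(1)$. Then

$$W_a:=\frac{f_1(x)}{g_1(x)}+\sum_t\big(U_t-\alpha_{t,1}Y_{t,1}-\alpha_{t,2}Y_{t,2}\big)=\sum_t\big(a_t(f_t)+a_t^\diamond\zeta_{t,1}\big)+o(1)$$

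in mean square under both models. Construct $W_b$ in the same way, using the same batches and further points of $Z_t$.

Both $g_1(x)W_a$ and $g_1(x)W_b$ are errors of linear predictors for the resulting design. With $c=g_1(x)^{-2}$, this proves $c\sigma^2\le\|\boldsymbol a\|_S^2+o(1)$. It also gives

$$\operatorname{Var}_{S'}W_b=1+o(1),\qquad\operatorname{Var}_SW_b=\|\boldsymbol b\|_S^2+o(1).$$

*Step 3: $W_b$ is nearly optimal in the nominal model.* Define functionals $v_t$ by $\hat v=S'^{-1}\hat g$, and put

$$V=\sum_t\big(v_t(f_t)+\tau_{t,1}\zeta_{t,1}+\tau_{t,2}\zeta_{t,2}\big).$$

Since $v_t=b_t+o(1)$, we have $\operatorname{Var}_{S'}V=1+o(1)$. Under $S'$, the covariance of $V$ with $f_t(\xi)$ is $g_t(\xi)$. Its covariance with the noise of an observation is $-g_t(\xi_t)$ in the two batches and zero on $Z_t$. Thus $V$ is uncorrelated with every observation.

Let $W=(f_1(x)-\mu')/g_1(x)$. Then $\operatorname{Cov}_{S'}(W,V)=1$. Cauchy–Schwarz and the optimality of $\mu'$ give

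$$1-o(1)\le\operatorname{Var}_{S'}W=c\sigma'^2\le\operatorname{Var}_{S'}W_b=1+o(1).$$

The difference $W_b-W$ is a combination of observations, so it is orthogonal to $W$ under $S'$. Hence $\operatorname{Var}_{S'}(W_b-W)=o(1)$. The same holds under $S$ by Assumption 1, and therefore $ce^2=\|\boldsymbol b\|_S^2+o(1)$. ∎

## Appendix B. Proof of Lemma 5

For a pair of error vectors, define

$$Q=(c_1+\varepsilon)\|\boldsymbol a\|_S^2+(c_2+\varepsilon)\|\boldsymbol b\|_{S'}^2-c_3\|\boldsymbol b\|_S^2.$$

Let $J\in\mathbb R^{2u-1}$ collect the numbers $\langle\boldsymbol b-\boldsymbol a,\boldsymbol b\rangle_{S',t}$ for $t\ge1$ and $\langle\boldsymbol b,\boldsymbol b\rangle_{S',t}$ for $t\ge2$. Let $\mathcal W$ be the closure of the set of values $(Q,J)$ on the sphere $\|\boldsymbol a\|_S^2+\|\boldsymbol b\|_{S'}^2=1$. This set is compact.

It is also convex, by the argument of Megretski and Treil (1993). Given two pairs, place their noise parts on disjoint coordinates, and multiply the transforms of the second pair by $e^{\mathrm i\omega^\top v}$. Add the pairs with weights $\sqrt\theta$ and $\sqrt{1-\theta}$. As $\|v\|_2\to\infty$, all cross terms vanish by the Riemann–Lebesgue lemma, including those in the normalization.

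Next, $\mathcal W$ does not meet the ray $\{Q\le0,\ J=0\}$. Consider a sequence on the sphere with $J\to0$, and pass to a subsequence on which $\|\boldsymbol b\|_{S'}$ converges. If the limit is zero, then $Q\to c_1+\varepsilon>0$. Otherwise, dividing both vectors by the limit gives a sequence as in Lemma 4. The assumed inequality and $c_1\ge0$ then imply

$$\liminf\big(c_1\|\boldsymbol a\|_S^2+c_2\|\boldsymbol b\|_{S'}^2-c_3\|\boldsymbol b\|_S^2\big)\ge0,$$

so $\liminf Q\ge\varepsilon$.

Strict separation yields $y_0\ge0$ and $y\in\mathbb R^{2u-1}$ with $y_0Q+y^\top J>0$ on $\mathcal W$. By compactness we may increase $y_0$ slightly, and then normalize it to one. Collecting terms gives

$$Q+y^\top J=(c_1+\varepsilon)\|\boldsymbol a\|_S^2-c_3\|\boldsymbol b\|_S^2+2\langle E\boldsymbol b-D\boldsymbol a,\boldsymbol b\rangle_{S'}$$

with real diagonal $D,E$ satisfying $2(E_{11}-D_{11})=c_2+\varepsilon$.

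Now concentrate the transforms near $\pm\omega$ with conjugate values, or use noise coordinates only. By continuity of $S$ and $S'$, we obtain on all of $\Omega$

$$(c_1+\varepsilon)\,a^*Sa-c_3\,b^*Sb+2\operatorname{Re}\,(Eb-Da)^*S'b\ge0,\qquad a,b\in\mathbb C^u.$$

At $\diamond$, this form is positive definite. The choice $a=(c_1+\varepsilon)^{-1}S^{-1}DS'b$ gives (7). ∎

## Appendix C. Proof of Proposition 9

Here $S/S'=1+2e^{-3\omega^2/2}$, whose supremum is $3$. Since $\sigma\le e$, it suffices to bound $e^2/\sigma'^2$.

*Noise-free observations.* Let $A=\{x_1,\dots,x_N\}\subset\mathcal X$, and let $\lambda_A$ be the error functional of nominal interpolation at $x_0=x$. We claim

$$\|\lambda_A\|_S^2\le\tfrac{21}8\|\lambda_A\|_{S'}^2.\tag{12}$$

If $x\in A$, then $\lambda_A=0$. Otherwise, let $g(\xi)=\operatorname{Cov}_{S'}(f(\xi),\lambda_A(f))$. By the Schur determinant formula, $g(\xi)$ is a constant times $e^{-\xi^2/2}\det[e^{\xi_ix_j}]_{i,j=0}^N$, where $\xi_0=\xi$ and $\xi_i=x_i$ for $i\ge1$.

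The Harish-Chandra–Itzykson–Zuber formula, see Itzykson and Zuber (1980), states that

$$\det[e^{\xi_ix_j}]=c_N\prod_{i<j}(\xi_j-\xi_i)(x_j-x_i)\int e^{\operatorname{tr}(\Xi UXU^*)}\,dU.$$

Here $c_N>0$, $\Xi=\operatorname{diag}(\xi_i)$, $X=\operatorname{diag}(x_j)$, and $dU$ is the Haar measure on the unitary group. Since $(UXU^*)_{00}\in[-\frac12,\frac12]$, there is a positive measure $\pi$ on this interval with

$$g(\xi)=\pm\,e^{-\xi^2/2}\prod_{j=1}^N(\xi-x_j)\int e^{\xi v}\,\pi(dv).$$

The second logarithmic derivative of the last factor is a variance on $[-\frac12,\frac12]$, so it is at most $\frac14$. Hence $(\log|g|)''\le-\frac34$ away from the zeros, and $(g')^2-gg''\ge\frac34g^2$ everywhere. Integration by parts gives $\int(g')^2\ge\frac38\int g^2$. Since $\hat g=S'\hat\lambda_A$, Plancherel's identity turns this into

$$\int(\omega^2-\tfrac38)\,e^{-\omega^2/2}\,S'|\hat\lambda_A|^2\,d\omega\ge0.$$

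Consequently $\|\lambda_A\|_S^2\le\int\varphi(\omega^2)S'|\hat\lambda_A|^2d\omega$, where

$$\varphi(v)=1+2e^{-3v/2}+(v-\tfrac38)e^{-v/2}.$$

We have $\varphi'(v)=e^{-v/2}(\frac{19}{16}-\frac v2-3e^{-v})<0$, because $\frac v2+3e^{-v}\ge\frac12(1+\log6)>\frac{19}{16}$. Thus $\varphi\le\varphi(0)=\frac{21}8$ on $[0,\infty)$, which proves (12).

*Noisy observations.* After averaging repetitions, the design consists of distinct points with noise variances $v_j>0$. Let $\Gamma$ be the nominal Gram matrix and $V=\operatorname{diag}(v_j)$. Then

$$\det(\Gamma+V)=\sum_A\det\Gamma_A\prod_{j\notin A}v_j .$$

Draw a subset $A$ with probability proportional to its summand. Differentiating the identity in the entries of $\Gamma$ gives $(\Gamma+V)^{-1}=\mathbb E\,\Gamma_A^{-1}$, where the inverses are padded with zeros. This formula appears in Mutný et al. (2020).

Hence the signal part of the nominal error is $b=\mathbb E\lambda_A$, and $\sigma'^2=\mathbb E\|\lambda_A\|_{S'}^2$. The noise part has variance

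$$\sigma'^2-\|b\|_{S'}^2=\mathbb E\|\lambda_A-b\|_{S'}^2\le\mathbb E\|\lambda_A-b\|_S^2.$$

Adding $\|b\|_S^2$ and using (12), we obtain $e^2\le\mathbb E\|\lambda_A\|_S^2\le\frac{21}8\sigma'^2$. ∎
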